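\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\NP}{\mathit{NP}}
\newcommand{\BPP}{\mathit{BPP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoV}{\mathrm{PoV}}
\newcommand{\DoW}{\mathrm{DoW}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}
\title{The Price of Controlling a Parliament via Social Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A party spreads a message in a social network of $n$ voters in order to win seats in a parliament. Abouei Mehrizi and D'Angelo proved that the number of seats gained by the best $B$ seed nodes is $\NP$-hard to approximate within any factor. We ask how much protection this offers. By what factor must a polynomial-time campaign exceed the budget $B$ to come within an additive $\delta$ of the best $B$ seeds?

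We determine this factor, up to absolute constants, for the independent cascade model on directed networks. The electoral system and $\delta\le 1/4$ are fixed, $n$ is large, and the lower bounds assume $\NP\not\subseteq\BPP$. If victory is \emph{any} non-constant monotone function of the districts won, the factor for the probability of victory is $\Theta(w\ln n/\delta)$, where $w$ is the size of the largest minimal blocking set of districts. In the multi-winner model of Abouei Mehrizi and D'Angelo, with $k\ge2$ seats, $t\ge2$ parties and any non-constant integer scoring rule, the factor for the expected number of seats is $\Theta(k\ln n/\delta)$ in the constructive case and $\Theta(tk\ln n/\delta)$ in the destructive case. Under straight-party voting with largest remainders, a factor $O(\ln n/\delta)$ suffices for the probability of reaching a given number of seats, whatever $k$ and $t$ are. One algorithm gives all the upper bounds.
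\end{abstract}

\begin{keyword}
Computational Social Choice \sep Election Control \sep Multi-Winner Election \sep Social Influence \sep Hardness of Approximation.
\end{keyword}
\end{frontmatter}

\section{Introduction}
A political campaign can pay a few users of a social network to post a message and let their contacts carry it further. Election control via social influence~\cite{WV} is the problem of choosing these users, called seeds. The campaign may support a target (\emph{constructive} control) or oppose it (\emph{destructive} control). One reason to study the problem is the hope, going back to Bartholdi, Tovey and Trick~\cite{BTT}, that a suitable voting system makes control computationally infeasible.

Abouei Mehrizi and D'Angelo~\cite{AD} brought the problem to parliamentary elections. They showed that the votes gained by a party can be approximated within a constant factor, whereas the seats gained cannot be approximated at all unless $P=\NP$. Their hard instances turn on reaching every voter with exactly $B$ seeds, and on those instances a greedy algorithm succeeds with $O(B\ln n)$ seeds. Their theorem also holds for all scoring rules alike. It thus leaves open whether a parliament is protected from a campaign that can overspend, and whether some electoral systems are better protected than others.

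In this paper we measure protection by a \emph{price}: the factor by which a polynomial-time campaign has to multiply its budget to do as well as the optimal campaign, up to an additive error $\delta$.

\paragraph{Our results}
Consider the independent cascade model on a directed network with $n$ voters. Fix the electoral system and $\delta\in(0,1/4]$, and let $n$ be large. All constants hidden below are absolute, and all lower bounds assume $\NP\not\subseteq\BPP$.
\begin{itemize}
\item \emph{District elections.} Let victory be any non-constant monotone function of the set of districts won. A set of districts is \emph{blocking} if losing all of them forces a defeat. Let $w$ be the largest size of an inclusion-minimal blocking set. The price for the probability of victory is $\Theta(w\ln n/\delta)$ (Theorems~\ref{thm:harddistrict} and~\ref{thm:algo}). For a majority of $k$ districts this is $\Theta(k\ln n/\delta)$.
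\item \emph{The multi-winner model of~\cite{AD}.} For $k\ge2$ seats, $t\ge2$ parties and every non-constant integer scoring rule, the price for the expected number of seats is $\Theta(k\ln n/\delta)$ in the constructive case and $\Theta(tk\ln n/\delta)$ in the destructive case (Theorems~\ref{thm:hardseats} and~\ref{thm:algo}). Here $\delta$ is a fraction of a single seat. With many parties, destructive control is therefore the harder problem.
\item \emph{Straight-party voting.} If seats are assigned to parties by largest remainders, the price for the probability of obtaining, or denying, a given number of seats is $O(\ln n/\delta)$ for all $k$ and $t$ (Theorem~\ref{thm:spv}).
\end{itemize}
The algorithm remains polynomial when $k$ and $t$ are part of the input. It only samples live-edge graphs, so it also applies to the linear threshold model. The lower bounds hold with independent edges and with every node available as a seed at unit cost. Their main tool is a gadget, based on a critical branching process, that creates correlated random events which no affordable set of seeds can trigger.

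\paragraph{Outline}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the problems. Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:algo} gives the algorithm and the matching upper bounds, and Section~\ref{sec:spv} treats straight-party voting. Section~\ref{sec:end} lists open questions.

\section{Related Works}\label{sec:related}
Kempe et al.~\cite{KKT} gave a $(1-1/e)$-approximation for the expected number of influenced nodes. Wilder and Vorobeychik~\cite{WV} introduced election control in this setting. They obtained constant factors for the margin of victory, later extended to scoring rules by Cor\`o et al.~\cite{CCDP}, and proved that the probability of victory is inapproximable. Their positive result for that probability keeps the budget, but compares with the best probability of gaining a constant factor more votes than are needed. Castiglioni et al.~\cite{CFGL} studied several messages and changes to the network. The closest work is~\cite{AD}, whose multi-winner model and seat objectives we adopt. Bribery and control in apportionment elections, without a network, are studied in~\cite{BFFKL,BHAK}.

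Extra budget is a familiar remedy in covering problems. Wolsey~\cite{Wol} proved a logarithmic guarantee for submodular cover, and He and Kempe~\cite{HK} used logarithmically more seeds for robust influence maximization. Zhang et al.~\cite{ZCSWZ} minimize the number of seeds that reach one threshold with a given probability. Their guarantee has a logarithmic factor and an additive term that depends on the concentration of the spread. Shi et al.~\cite{Shi} give a bicriteria algorithm for meeting a fraction of many thresholds, with a ratio proportional to the largest threshold. We know of no earlier tight bound that depends on the electoral system.

Several ingredients of our proofs are borrowed. Dividing a marginal gain by the remaining deficit is the idea behind the algorithm of Azar and Gamzu~\cite{AG}. Sampling a cover from a distribution learned by multiplicative weights appears in Gupta et al.~\cite{GKL}. Our first reduction adapts the set cover construction of Lund and Yannakakis~\cite{LY}, starts from the label cover theorem of Dinur and Steurer~\cite{DS}, and bundles questions as in Moshkovitz's fortification~\cite{Mos}.

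\section{Multi-winner Election Control}\label{sec:model}
We write $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$.

\paragraph{Model for influence diffusion}
The voters are the $n\ge2$ nodes of a directed graph $G=(V,E)$. In the independent cascade model, each edge $(u,v)$ is \emph{live} with a given rational probability $b_{uv}$, independently of the others. A seed set $S\subseteq V$ activates the set $A_S\supseteq S$ of nodes reachable from $S$ along live edges~\cite{KKT}.

\paragraph{Model for election control}
There are $t\ge2$ parties $C_1,\dots,C_t$. The candidates of $C_1$ are \emph{targets} and all others are \emph{opponents}. Each voter has a preference list, which is updated as in~\cite{AD} when the voter is active. In a constructive campaign, every target preceded by some opponent moves up one position, the other targets stay, and the opponents fill the remaining positions in their original order. A destructive campaign is the mirror image, with targets moving down.

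Position $p$ earns $f(p)$ points, where the \emph{scoring rule} $f$ is non-increasing, non-constant, and takes non-negative integer values. We denote by $\F_A(c)$ the score of candidate $c$ when the active set is $A$. Ties are broken by a fixed order in which the targets come first. A constructive update never lowers the score of a target or raises that of an opponent, and the reverse holds for a destructive update.

In an \emph{at-large election}, the model of~\cite{AD}, each party has $k$ candidates. Voters rank all $tk$ candidates, and the $k$ highest scores win.

In a \emph{district election}, $V$ is partitioned into $k$ non-empty districts. Edges may join different districts. Each party has one candidate per district, voters rank their $t$ local candidates, and the highest score takes the district. A \emph{rule} is a family $\W$ of subsets of $[k]$, closed under supersets, with $\emptyset\notin\W$ and $[k]\in\W$. The party $C_1$ wins if the set of districts it takes belongs to $\W$.

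\begin{definition}
A set of districts is \emph{blocking} if it intersects every member of $\W$. The \emph{blocking number} $w(\W)$ is the largest size of an inclusion-minimal blocking set.
\end{definition}
For example, the rule ``at least $s$ of the $k$ districts'' has blocking number $k-s+1$. Winning both of two chambers has the larger of their two blocking numbers, and winning at least one has their sum.

\paragraph{Objective Functions}
For district elections we consider constructive campaigns and maximize $\PoV(S)$, the probability that $C_1$ wins. For at-large elections we maximize the \emph{difference of winners} of~\cite{AD}. In the constructive case this is the expected increase $\DoW_c(S)$ in the number of elected targets, and in the destructive case it is the expected decrease $\DoW_d(S)$. For $t=2$, the margin of victory of~\cite{AD} is twice the difference of winners.

Given a budget $B\le n$, let $\OPT$ be the best value of a set of at most $B$ seeds. An \emph{$(\alpha,\delta)$-approximation} is a randomized algorithm that, with probability at least $2/3$, returns at most $\alpha B$ seeds of value at least $\OPT-\delta$. Our lower bounds hold even if this is required only for all sufficiently large $n$.

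\section{Hardness Results}\label{sec:hard}
We begin with the idea of the proof. If the cascade is deterministic and $\W$ is fixed, one can enumerate the members of $\W$ and run Wolsey's greedy algorithm~\cite{Wol} for each, at a price of $O(\ln n)$. So the factor $w$ has to come from the randomness of the cascade.

We arrange that $C_1$ needs any one of $w$ districts. The cascade selects a random \emph{test}, which places a set cover instance in each of them. An optimal campaign may solve one of these instances, but which one depends on a hidden solution of a label cover instance. An efficient campaign has to prepare for all of them. The difficulty is in selecting the test: a node whose activation starts a test could simply be bought as a seed. We therefore replace it with a large gadget in which every node has negligible influence.

Throughout this section, $o(1)$ refers to the size of a 3-SAT formula tending to infinity while the other parameters stay fixed.

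\paragraph{Tests}
A \emph{test system} consists of \emph{labels}, \emph{tests}, and pairwise disjoint sets $E(\tau,i)$ of \emph{elements}, one set for each test $\tau$ and each $i\in[w]$. These sets are non-empty and have equal size. Each label covers some of the elements. A set of labels \emph{passes} $\tau$ if, for some $i\in[w]$, it covers all of $E(\tau,i)$.

\begin{lemma}\label{lem:tests}
Fix integers $1\le w\le Q$ and $\gamma\in(0,1)$. A randomized polynomial-time reduction maps a 3-SAT formula to integers $P\le M$, with $M\to\infty$, and a test system with at most $M$ labels, $m=M^2$ tests and $|E(\tau,i)|\le M^3$, such that with probability $1-o(1)$:
\begin{enumerate}
\item[(a)] if the formula is satisfiable, some $P$ labels pass at least $(w/Q-\gamma)m$ tests;
\item[(b)] otherwise, every set of at most $\frac{1}{64}QP\log_2M$ labels passes at most $\gamma m$ tests.
\end{enumerate}
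\end{lemma}

\begin{proof}
A label cover instance is a bipartite graph with sides $X,Y$, an alphabet $\Sigma$, and a map $p_e:\Sigma\to\Sigma$ for each edge $e=(x,y)$. An assignment of symbols to vertices satisfies $e$ if $p_e$ maps the symbol of $x$ to that of $y$. The value of the instance is the largest probability with which an assignment satisfies a random edge. By~\cite{DS}, 3-SAT reduces in polynomial time to instances of size $N$, with $|\Sigma|\le N$, whose value is $1$ for satisfiable formulas and at most $(\log N)^{-3}$ otherwise.

Replace each $x\in X$ by $\deg(x)$ copies, and let a random edge use a uniformly random copy of its left endpoint. This preserves the value. Now $|X|\le N$, and the left endpoint of a random edge is uniform in $X$.

Choose constants $T,R$ with $64/T+2^{-R}\le\gamma/4$. Put $M=N^{2T}$ and $\ell=\lceil\log_2M\rceil$. Let $Z$ be a list of $M^2$ independent uniform vectors in $\{0,1\}^\Sigma$. With probability at least $1-(2N+1)^\ell e^{-M/2}=1-o(1)$, every $0/1$ pattern on at most $\ell$ coordinates occurs in some $z\in Z$. Assume that this holds.

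A \emph{block} is a tuple $b\in X^T$, and $P=|X|^T$ is the number of blocks. The labels are the pairs $(b,\sigma)$ with $\sigma\in\Sigma^T$. A random \emph{probe} of $y\in Y$ consists of a random edge $e=(x,y)$ conditioned on ending at $y$, a uniform index $j\in[T]$, and a uniform block $b$ with $b_j=x$. From each label $(b,\sigma)$ of its block, the probe \emph{reads} the symbol $p_e(\sigma_j)$.

A random test $\tau$ consists of the right endpoint $y$ of a random edge, $2R$ independent probes of $y$ arranged in $R$ ordered pairs, and an independent uniform map $\chi:\Sigma\to[Q]$. The set $E(\tau,i)$ has an element $(\tau,i,r,z)$ for each $r\in[R]$ and $z\in Z$. A label covers this element in two cases:
\begin{itemize}
\item the first probe of pair $r$ reads from it a symbol $a$ with $\chi(a)=i$ and $z_a=0$;
\item the second probe of pair $r$ reads from it a symbol $a$ with $\chi(a)=i$ and $z_a=1$.
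\end{itemize}
We sample $m$ tests independently. By Hoeffding's inequality and a union bound over at most $2^M$ sets of labels, with probability $1-o(1)$ the fraction of sampled tests passed by each set is within $\gamma/2$ of its probability of passing a random test. It remains to bound that probability.

For (a), take an assignment satisfying all edges and the corresponding label of each block. Every probe reads the symbol $a$ of $y$. So the test is passed whenever $\chi(a)\le w$, which has probability $w/Q$.

For (b), fix a set of at most $QP\ell/64$ \emph{chosen} labels. Call a block \emph{heavy} if it has more than $Q\ell/8$ chosen labels. At most $1/8$ of the blocks are heavy. Call a pair of probes \emph{light} if neither of its blocks is heavy. We exclude three events.

The first is that no pair is light. Let $\psi_j(x)$ be the probability that a uniform block with $b_j=x$ is heavy. The centered variables $\psi_j(b_j)$ are the projections of the indicator of heaviness onto mutually orthogonal subspaces, so $\sum_j\Var\psi_j\le1$. By convexity, $\psi=\frac1T\sum_j\psi_j$ has variance at most $1/T$. A probe of $y$ has a heavy block with probability $\phi(y)=\E[\psi(x)\mid y]$, which has mean at most $1/8$ and variance at most $1/T$. Hence $\phi(y)>1/4$ with probability at most $64/T$. For any other $y$, the pairs are light independently, each with probability at least $1/2$. So the first event has probability at most $64/T+2^{-R}\le\gamma/4$.

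The second is that the two probes of some light pair read a common symbol from chosen labels. Let $\xi$ be the probability that a given pair is light and does so. Consider the following random assignment. A vertex $x$ picks a uniform $j$, a uniform block with $b_j=x$ and a uniform chosen label $(b,\sigma)$ of that block, and takes the symbol $\sigma_j$. A vertex $y$ picks a random probe and a uniform chosen label of its block, and takes the symbol read. If there is no chosen label, the symbol is arbitrary. This assignment satisfies a random edge with probability at least $\xi(Q\ell/8)^{-2}$. So the second event has probability at most $R\xi\le R(Q\ell/8)^2(\log N)^{-3}=o(1)$.

The first light pair reads at most $Q\ell/4$ symbols from chosen labels. The third event is that $\chi$ maps more than $\ell$ of them to a single $i\in[w]$. For each $i$, their number has mean and variance at most $\ell/4$. By Chebyshev's inequality, the third event has probability at most $w/\ell=o(1)$.

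Suppose that none of the events occurs. Let $r$ be the first light pair and let $i\in[w]$. Among the symbols with $\chi(a)=i$, the two probes read disjoint sets of total size at most $\ell$. Some $z\in Z$ equals $1$ on the first set and $0$ on the second, and then $(\tau,i,r,z)$ is uncovered. Thus a random test is passed with probability at most $\gamma/4+o(1)\le\gamma/2$.
\end{proof}

\paragraph{Gates that cannot be bought}
The next gadget activates either all of its terminals or none, up to an error much smaller than its probability of doing so. Yet none of its nodes is useful as a seed.

\begin{lemma}\label{lem:gate}
Given a perfect square $h\ge4$, one can sample in time polynomial in $h$ a network, called a \emph{gate}, with a \emph{root} and a set of \emph{outputs}, that has the following property with probability at least $1-2/h$. Let $D\ge1$, and join every output to each of at most $D$ new nodes, the \emph{terminals}, by an edge of probability $h^{-1/2}$. Then:
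\begin{enumerate}
\item[(a)] each node of the gate reaches some terminal with probability at most $2Dh^{-1/2}$;
\item[(b)] the set of terminals reached from the root is within total variation distance $2Dh^{-3/2}$ of the random set that contains all terminals with probability $1/h$ and is empty otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Take layers $0,\dots,h-1$. Layer $0$ is the root, every other layer has $h^{11}$ nodes, and the last layer consists of the outputs. Every node $v$ of layers $0,\dots,h-2$ starts a private path $v\to v^1\to\dots\to v^{h^{11}}$ whose edges have probability $1/2$. Each $v^j$ also has an edge of probability $1$ to one node of the next layer. The heads of these edges, which we call the \emph{wiring}, are chosen independently and uniformly when the gate is built.

An active layer node activates at most one node of its path in expectation. Hence, for every wiring, the expected number of live paths to the outputs is at most $1$ from a layer node and at most $1+\frac12+\frac14+\dots=2$ from a path node. This proves (a).

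For (b), consider generations $0,\dots,h-1$ of a Galton--Watson tree in which an individual has $j\ge0$ children with probability $2^{-j-1}$. The offspring mean is $1$ and the generating function is $1/(2-s)$. By induction, its $i$th iterate is $\frac{i-(i-1)s}{i+1-is}$. So the size $\zeta$ of generation $h-1$ satisfies
\begin{equation}\label{eq:gw}
\Pr[\zeta>0]=1/h,\qquad \Pr[\zeta=j]=h^{-2}(1-1/h)^{j-1}\le h^{-2}\quad(j\ge1).
\end{equation}
Place the ancestor at the root, and place the $j$th child of an individual at $v$ at the node wired to $v^j$. The placement \emph{fails} if an individual has at least $h^{11}$ children or two individuals share a node. Explore the tree in breadth-first order. Until a failure, the numbers of children can be read from the live edges of distinct private paths. For every wiring, this couples the tree with the cascade so that exactly $\zeta$ outputs are reached unless the placement fails.

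The tree has $h$ individuals in expectation, so it has more than $h^4$ with probability at most $h^{-3}$. For a fixed tree with at most $h^4$ individuals, each placement up to the first collision uses a fresh edge of the wiring. A random wiring therefore fails with probability at most $h^8/h^{11}=h^{-3}$. By Markov's inequality, all but a $2/h$ fraction of the wirings have failure probability at most $h^{-2}$.

Finally, if $\zeta$ outputs are active, then by~\eqref{eq:gw} the probability that $\zeta>0$ and some terminal is missed is at most
\[
\sum_{j\ge1}h^{-2}D(1-h^{-1/2})^j\le Dh^{-3/2}.
\]
Adding the failure probability gives (b).
\end{proof}

We now combine tests and gates.

\begin{lemma}\label{lem:core}
There is an absolute constant $c_0>0$ with the following property. Fix integers $1\le w\le Q$ and $\lambda,L\ge1$, and $\gamma\in(0,1)$. Let $p_0$ and $p_>$ be the probabilities that a Poisson variable of mean $\lambda$ equals $0$ and exceeds $L$, respectively. A randomized polynomial-time reduction maps a 3-SAT formula to a network with $n_0$ nodes, integers $B$ and $K$ with
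\[
K\ge (c_0/L)\,QB\ln n_0,\qquad K\to\infty,
\]
and disjoint node sets $V_1,\dots,V_w$ of equal size $H\ge4K^2$. Call $V_i$ \emph{full} if all its nodes are active, and \emph{nearly full} if fewer than $2K^2$ are inactive. With probability $1-o(1)$:
\begin{enumerate}
\item[(a)] if the formula is satisfiable, some $B$ seeds make some $V_i$ full with probability at least $p_>+(1-p_0-p_>)(w/Q-\gamma)-o(1)$;
\item[(b)] otherwise, every set of at most $K$ seeds makes some $V_i$ nearly full with probability at most $p_>+\lambda\gamma+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the test system of Lemma~\ref{lem:tests}, and set $B=P+1$ and $K=\lfloor\frac1{64}QP\log_2M\rfloor$. For every $L$-tuple of elements of $\bigcup_\tau E(\tau,i)$, repetitions allowed, the set $V_i$ contains $4K^2$ nodes, the \emph{copies} of the tuple. These nodes have no outgoing edges. Every label is a node, with edges of probability $1$ to the copies of all tuples in which it covers at least one entry.

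Put $D=wH$ and $h=(mKD)^2$, and sample a gate by Lemma~\ref{lem:gate}. Give each test $\tau$ its own $\lambda h/m$ disjoint duplicates of this gate. Their terminals are the copies of all tuples that have \emph{no} entry belonging to $\tau$. Add a source $o$ with edges of probability $1$ to the roots of all $\lambda h$ gates.

For large formulas, $K\le M^2$ and $H\le4M^{5L+4}$. Hence $n_0\le M^{O(L)}$ with an absolute constant in the exponent. Also $K\ge\frac1{256}QB\log_2M$, which gives the required bound on $K$.

Consider a seed set consisting of $o$ and at most $K$ other nodes. By Lemma~\ref{lem:gate}, except with probability
\[
K\cdot2Dh^{-1/2}+\lambda h\cdot2Dh^{-3/2}=o(1),
\]
the seeds inside gates reach no terminal and the cascade from $o$ agrees with the following ideal process. Each gate \emph{fires} independently with probability $1/h$. A gate that fires activates all its terminals, and any other gate activates none.

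Let $O$ be the set of tests that have a firing gate. Tests belong to $O$ independently, with a common probability that is at most $\lambda/m$ and asymptotic to $\lambda/m$. So $|O|$ converges in distribution to a Poisson variable of mean $\lambda$, and $O$ is uniform given its size.

For (a), seed $o$ and the $P$ labels of Lemma~\ref{lem:tests}(a). If $|O|>L$, then for every tuple some test of $O$ owns none of its entries, so all $V_i$ are full. Given $1\le|O|\le L$, the set $O$ contains a passed test $\tau$ with probability at least $w/Q-\gamma$. Let $E(\tau,i)$ be covered. A tuple of $V_i$ with an entry in $E(\tau,i)$ is reached from a label, and every other tuple of $V_i$ is reached from a gate of $\tau$. Thus $V_i$ is full.

For (b), add $o$ to the seeds, which can only help. The seeded labels pass at most $\gamma m$ tests, so $O$ contains a passed test with probability at most $\lambda\gamma$. Suppose that it contains none and that $|O|\le L$. Fix $i$. Choose an uncovered element of $E(\tau,i)$ for each $\tau\in O$; if $O$ is empty, do so for one test that is not passed. Form an $L$-tuple from these elements, using each at least once. No seeded label and no firing gate reaches its copies. At most $K$ of them are seeds, so at least $4K^2-K\ge2K^2$ stay inactive. Thus no $V_i$ is nearly full.
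\end{proof}

\paragraph{District Elections}
The blocking number gives a lower bound for every rule.

\begin{theorem}\label{thm:harddistrict}
There are an absolute constant $c>0$ and, for each $\eta\in(0,1/2)$, a constant $c_\eta>0$ depending only on $\eta$, such that the following holds for every fixed rule $\W$ with $w=w(\W)$, already for two parties and plurality.
\begin{enumerate}
\item[(i)] For every fixed $\delta\in(0,1/4]$, $\PoV$ has no polynomial-time $(cw\ln n/\delta,\delta)$-approximation unless $\NP\subseteq\BPP$.
\item[(ii)] It is $\NP$-hard, under randomized reductions, to distinguish instances in which some $B$ seeds have value at least $1-\eta$ from those in which every set of at most $c_\eta wB\ln n$ seeds has value at most $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Number the districts so that $[w]$ is a minimal blocking set. Then $[k]\setminus[w]\notin\W$, and by minimality adding any $i\in[w]$ to this set gives a member of $\W$. Let each district outside $[w]$ consist of one isolated supporter of $C_1$. Now $C_1$ wins exactly when it takes a district of $[w]$.

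Take the network of Lemma~\ref{lem:core}. The nodes of $V_i$ vote in district $i$ and prefer $C_2$. Its other nodes vote in district $1$ and prefer $C_1$. Add isolated supporters of $C_2$ until $C_2$ leads by exactly $2H$ in each district of $[w]$. Such a district is taken exactly when at least $H$ of its supporters of $C_2$ are active. With at most $K$ seeds, this happens if $V_i$ is full. It does not happen unless $V_i$ is nearly full, since $H-2K^2+K<H$. So the value of a set of at most $K$ seeds satisfies
\begin{equation}\label{eq:sandwich}
\Pr[\text{some $V_i$ is full}]\le\text{value}\le\Pr[\text{some $V_i$ is nearly full}].
\end{equation}
For large formulas $B\le K$ and $n\le n_0^2$, so $K\ge\frac{c_0}{2L}QB\ln n$.

For (i), take $\lambda=L=1$, $\gamma=\delta/10$ and $Q=\lfloor w/(4\delta)\rfloor$. Then $Q\ge w$ and $Q\ge w/(8\delta)$. The two bounds of Lemma~\ref{lem:core} differ by at least
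\[
e^{-1}(4\delta-\gamma)-\gamma-o(1)>\tfrac54\delta.
\]
With $c=c_0/16$, a successful run of the approximation algorithm returns at most $K$ seeds. For a satisfiable formula, their value exceeds the bound in Lemma~\ref{lem:core}(b) by at least $\delta/4$. Checking the number of seeds and estimating their value by sampling therefore decides 3-SAT with bounded error.

For (ii), take $Q=w$. Choose $\lambda$ with $p_0\le\eta/4$, then $L$ with $p_>\le\eta/4$, and put $\gamma=\eta/(4\lambda)$. The two bounds are at least $1-\eta/2-o(1)$ and at most $\eta/2+o(1)$, respectively. Set $c_\eta=c_0/(2L)$.
\end{proof}

\paragraph{Constructive and Destructive Control of At-large Elections}
The same network can be embedded under every scoring rule, with $w$ candidates competing for one seat.

\begin{theorem}\label{thm:hardseats}
Fix $k\ge2$, $t\ge2$ and any scoring rule $f$. Statements (i) and (ii) of Theorem~\ref{thm:harddistrict} hold, with the same constants, for $\DoW_c$ with $w=k$ and for $\DoW_d$ with $w=(t-1)k$.
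\end{theorem}

\begin{proof}
It suffices to turn the network of Lemma~\ref{lem:core} into an election with $O(n_0)$ voters that satisfies~\eqref{eq:sandwich}.

We first find a position $p$, with $\beta=f(p-1)-f(p)>0$, such that for every target $c$ and opponent $c'$ there is a \emph{transfer list}. This is a list whose constructive update moves $\beta$ points from $c'$ to $c$ and changes no other score. In both cases below, $c'$ is in position $p-1$ and $c$ in position $p$.
\begin{description}
\item[C1.] If $f(p-1)>f(p)$ for some $p\ge k+1$, put the other targets in the first $k-1$ positions. The update only swaps $c$ and $c'$.
\item[C2.] Otherwise $f$ is constant on positions $k,\dots,tk$, and $f(p-1)>f(p)$ for some $p\le k$. Put the other targets in the last $k-1$ positions. The update swaps $c$ and $c'$ and permutes the last $k$ positions, on which $f$ is constant.
\end{description}
For the destructive case, apply this argument to $f'(j)=f(1)-f(tk+1-j)$ and reverse the lists. Their destructive updates move $\beta$ points from $c$ to $c'$ and change no other score. Again $\beta$ is the difference of two consecutive values of $f$.

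Next we assign roles. In the constructive case, the $k$ targets are the \emph{challengers}, one opponent is the \emph{incumbent}, and $k-1$ other opponents are \emph{safe}. In the destructive case, all $(t-1)k$ opponents are challengers, one target is the incumbent, and the other $k-1$ targets are safe. In both cases one safe candidate is the \emph{donor}. The nodes of $V_i$ receive the transfer list from the donor to the $i$th challenger. All other nodes of the network receive a list that the update leaves unchanged: targets first in the constructive case, and targets last in the destructive case.

We set the initial scores using isolated voters. The $tk$ cyclic shifts of a list give every candidate the same total, so $tk-1$ isolated voters per node make all scores equal. Now take the cyclic shifts of any list and, in one of them, swap two adjacent positions whose scores differ by $\beta$. Up to a common additive term, these $tk$ voters move $\beta$ points between two candidates of our choice. Hence, for any integer vector $(y_c)$ whose sum is divisible by $tk$, adding $O(\sum_c|y_c|)$ isolated voters makes the scores equal to $\beta y_c$ plus a common term. Choose $y_c=(w+2)H$ for safe candidates, $y_c=H-K^2$ for the incumbent, and $y_c=0$ for all others. Increase the donor's entry by less than $tk$ to obtain divisibility. The election has $O(n_0)$ voters.

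Consider at most $K$ seeds. Isolated seeds change each score by at most $Kf(1)=o(K^2)$. Apart from this error, and in units of $\beta$ above the common term, every safe candidate has at least $2H$, the incumbent has $H-K^2$, the $i$th challenger has $|A_S\cap V_i|\le H$, and any other candidate has $0$. So the safe candidates take $k-1$ seats. The last seat goes to a challenger if some $V_i$ is full, and to the incumbent if no $V_i$ is nearly full. Without seeds the incumbent holds it. The difference of winners is the probability that a challenger takes this seat, which proves~\eqref{eq:sandwich}.
\end{proof}

\section{Matching Approximation Algorithms}\label{sec:algo}
The algorithm repeatedly draws a random campaign and simulates it once. It then finds a few vote thresholds that the campaign missed, one of which any better campaign would have reached. Nodes that make progress towards these thresholds become more likely in the next draw.

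A \emph{quota} $q$ consists of non-negative integer weights $a_q(v)$, $v\in V$, and an integer $\theta_q\ge1$. Write $a_q(A)=\sum_{v\in A}a_q(v)$. The \emph{deficit} of $A$ is $d_q(A)=(\theta_q-a_q(A))_+$, and $A$ \emph{meets} $q$ if $d_q(A)=0$. If $A$ does not meet $q$, the fraction of its deficit removed by a set $X$ is
\[
\rho_q(X\mid A)=\min\Big\{1,\frac{a_q(X\setminus A)}{d_q(A)}\Big\}.
\]
If $A$ meets $q$, put $\rho_q(X\mid A)=0$. The function $\rho_q(\cdot\mid A)$ is subadditive.

\begin{definition}
Let $\Q$ be a finite non-empty family of quotas. A function $U:2^V\to\{0,\dots,k\}$ has \emph{certificates of width $w$} in $\Q$ if, given $A\subseteq V$, one can compute in polynomial time $U(A)$ and a list $\Q(A)$ of at most $w$ quotas of $\Q$, possibly repeated and none met by $A$, such that
\begin{equation}\label{eq:cert}
\sum_{q\in\Q(A)}\rho_q(A^*\mid A')\ge U(A^*)-U(A)\qquad\text{for all }A'\subseteq A,\ A^*\subseteq V.
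\end{equation}
\end{definition}
In particular,~\eqref{eq:cert} holds if every $A^*$ meets at least $U(A^*)-U(A)$ quotas of $\Q(A)$. The family $\Q$ need not be listed explicitly.

\begin{theorem}\label{thm:general}
Suppose that $U$ has certificates of width $w$ in $\Q$, and let $\Lambda\ge\ln(1+\sum_{q\in\Q}\theta_q)$. For every $\delta\in(0,1)$, the objective $\E[U(A_S)]$ has a $(\lceil8w\Lambda/\delta\rceil,\delta)$-approximation running in time polynomial in the input size, $w$, $\Lambda$ and $1/\delta$. This holds for every efficiently samplable distribution of live-edge graphs.
\end{theorem}

\begin{proof}
Let $K=\lceil8w\Lambda/\delta\rceil B$ and $J=\lceil64B^2w^2\ln n/\delta^2\rceil$. We use the exponential weights algorithm~\cite[Theorem~2.2]{CL}. In round $\tau=1,\dots,J$ it proposes a distribution $x^\tau$ on $V$ and then receives rewards $r^\tau\in[0,w]^V$. For every sequence of rewards and every $u\in V$, it guarantees
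\begin{equation}\label{eq:regret}
\frac1J\sum_\tau r^\tau(u)\le\frac1J\sum_\tau\langle x^\tau,r^\tau\rangle+w\sqrt{\frac{\ln n}{J}}.
\end{equation}

In round $\tau$, draw nodes $u_1,\dots,u_K$ independently from $x^\tau$, and let $S^\tau$ be the set of these nodes. Independently, sample a fresh live-edge graph. Let $A^\tau_S$ be the set reached from $S$ in this graph, and let $A_j=A^\tau_{\{u_1,\dots,u_j\}}$ for $0\le j\le K$. The rewards are
\[
r^\tau(u)=\frac1K\sum_{j=0}^{K-1}\ \sum_{q\in\Q(A_K)}\rho_q(A^\tau_{\{u\}}\mid A_j).
\]

First, an optimal set $S^*$ collects a large reward whenever it outperforms $S^\tau$. Indeed, $A^\tau_{S^*}=\bigcup_{u\in S^*}A^\tau_{\{u\}}$, so subadditivity and~\eqref{eq:cert} give
\begin{equation}\label{eq:lower}
\sum_{u\in S^*}r^\tau(u)\ge\big(U(A^\tau_{S^*})-U(A^\tau_{S^\tau})\big)_+.
\end{equation}

Second, $x^\tau$ collects a small reward. Condition on $x^\tau$ and on the live-edge graph. For $q\in\Q$, let $\mu_{q,j}=\sum_ux^\tau(u)\rho_q(A^\tau_{\{u\}}\mid A_j)$. Then
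\[
\E[d_q(A_{j+1})\mid u_1,\dots,u_j]=(1-\mu_{q,j})\,d_q(A_j)\le e^{-\mu_{q,j}}d_q(A_j).
\]
So $d_q(A_j)\exp(\sum_{i<j}\mu_{q,i})$ is a supermartingale that starts at $\theta_q$. Let $\mu$ be the maximum of $\sum_{j<K}\mu_{q,j}$ over the quotas of $\Q$ not met by $A_K$, or $0$ if there are none. An unmet quota has deficit at least $1$, hence
\[
\E[e^\mu]\le1+\sum_{q\in\Q}\E\Big[d_q(A_K)\exp\Big(\sum_{j<K}\mu_{q,j}\Big)\Big]\le1+\sum_{q\in\Q}\theta_q.
\]
By Jensen's inequality, $\E[\mu]\le\Lambda$. The list $\Q(A_K)$ has at most $w$ entries, all unmet, so
\begin{equation}\label{eq:upper}
\E\langle x^\tau,r^\tau\rangle\le\frac{w\,\E[\mu]}{K}\le\frac{\delta}{8B}.
\end{equation}

Sum~\eqref{eq:regret} over $u\in S^*$, take expectations, and apply~\eqref{eq:lower} and~\eqref{eq:upper}. This gives
\[
\frac1J\sum_\tau\E\big(U(A^\tau_{S^*})-U(A^\tau_{S^\tau})\big)_+\le\frac\delta8+\frac\delta8=\frac\delta4.
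\]
Write $\bar U(S)=\E[U(A_S)]$ for the value of a fixed set $S$. The graph of round $\tau$ is independent of $S^\tau$. So, for a uniformly random round, Jensen's inequality gives $\E(\OPT-\bar U(S^\tau))_+\le\delta/4$. By Markov's inequality, $\bar U(S^\tau)\ge\OPT-\delta/2$ with probability at least $1/2$.

Run the whole procedure three times. With probability at least $7/8$, one of the three sets has value at least $\OPT-\delta/2$. With $O(k^2/\delta^2)$ simulations, estimate their values so that all three estimates are within $\delta/4$ with probability at least $7/8$. The set with the best estimate has value at least $\OPT-\delta$ with probability at least $3/4$.
\end{proof}

We now construct certificates whose widths match the lower bounds.

\begin{theorem}\label{thm:algo}
Let $k$, $t$, the scoring rule $f$ and $\delta\in(0,1)$ be part of the input. Each of the following objectives has an $\big(O(w\ln(ntkf(1))/\delta),\delta\big)$-approximation running in time polynomial in the input size and $1/\delta$:
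\begin{enumerate}
\item[(i)] $\PoV$, given a membership oracle for $\W$ and a number $w$ with $w(\W)\le w\le k$;
\item[(ii)] $\DoW_c$, with $w=2k$;
\item[(iii)] $\DoW_d$, with $w=tk$.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:general} in each case.

(i) Let $U$ indicate that $C_1$ wins. Take a district and an opponent who initially beats the target there. The condition that the target catches up with this opponent is a quota: $\theta_q\le nf(1)$ is the initial lead, and $a_q(v)\ge0$ is the amount by which activating $v$ reduces it. There are fewer than $tk$ such quotas. If there are none, $C_1$ wins without seeds.

If $U(A)=1$, let $\Q(A)$ be empty. Otherwise, extend the set of districts taken under $A$ to a maximal set outside $\W$, using at most $k$ oracle calls. Its complement is a minimal blocking set, so it has at most $w$ districts, all lost under $A$. For each of them, put in $\Q(A)$ the quota of one opponent who beats the target under $A$. If $U(A^*)=1$, then $C_1$ takes one of these districts under $A^*$, and so $A^*$ meets the corresponding quota.

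(ii) Let $U(A)$ be the number of elected targets. The change in the score of a candidate is a sum of terms of one sign, one for each active voter. So the condition that a given score changes by at least $\theta$ is a quota. Let $\Q$ consist of these quotas for all $tk$ candidates and all $1\le\theta\le nf(1)+1$.

If $U(A)=k$, let $\Q(A)$ be empty. Otherwise, let $\nu$ be the highest score of a target that loses under $A$. Ties favor targets, so every elected opponent has score at least $\nu+1$. For each losing target take the quota ``score at least $\nu+1$'', and for each elected opponent take ``score at most $\nu$''. These are at most $2k$ quotas, none met by $A$.

Suppose that $U(A^*)=U(A)+x$ with $x>0$. Passing from $A$ to $A^*$, at least $x$ targets gain a seat and at least $x$ opponents lose one. Form $x$ disjoint pairs $(c,c')$ of such a target and such an opponent. In each pair $\F_{A^*}(c)\ge\F_{A^*}(c')$, so $\F_{A^*}(c)\ge\nu+1$ or $\F_{A^*}(c')\le\nu$. Hence $A^*$ meets at least $x$ quotas of $\Q(A)$.

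(iii) Let $U(A)$ be the number of elected opponents, and define $\Q$ as in (ii). If $U(A)=k$, let $\Q(A)$ be empty. Otherwise, let $\nu$ be the lowest score of an elected target. For each elected target take ``score at most $\nu-1$'', and for each losing opponent take ``score at least $\nu+1$''. These are at most $tk$ quotas, none met by $A$. If a target $c$ loses its seat under $A^*$ and an opponent $c'$ gains one, then $\F_{A^*}(c')>\F_{A^*}(c)$, so one of their two quotas is met. Pairing as in (ii) proves~\eqref{eq:cert}.

In (ii) and (iii), the difference of winners is $\E[U(A_S)]-U(\emptyset)$. In all three cases we may take $\Lambda=O(\ln(ntkf(1)))$.
\end{proof}

For a fixed electoral system and $n\ge tkf(1)$, the logarithm is at most $2\ln n$. Theorem~\ref{thm:algo} therefore matches Theorems~\ref{thm:harddistrict} and~\ref{thm:hardseats} up to absolute constants.

\section{Straight-Party Voting}\label{sec:spv}
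In the straight-party variant of~\cite{AD}, voters rank all $tk$ candidates and party $C_j$ receives the score $\F_A(C_j)=\sum_{c\in C_j}\F_A(c)$. The guarantees in~\cite{AD} concern these scores. Here we convert scores into seats by the largest remainder method.

Let $\kappa$ be the total score of all parties divided by $k$, which does not depend on $A$. Party $C_j$ has the $k$ \emph{claims} $\F_A(C_j)-(i-1)\kappa$, $i\in[k]$. The $k$ largest claims receive the seats, with ties in favor of $C_1$. Unlike in a district election, every point that any opponent loses now also raises all the claims of $C_1$. This removes the dependence on $k$ and $t$.

\begin{theorem}\label{thm:spv}
Let $k$, $t$, $f$, $s\in[k]$ and $\delta\in(0,1)$ be part of the input. Under straight-party voting with largest remainders, the probability that $C_1$ obtains at least $s$ seats after a constructive campaign has an $\big(O(\ln(nf(1))/\delta),\delta\big)$-approximation, running in time polynomial in the input size and $1/\delta$. The same holds for the probability that $C_1$ obtains fewer than $s$ seats after a destructive campaign.
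\end{theorem}

\begin{proof}
Let $a(v)$ be the absolute change in the score of $C_1$ when $v$ becomes active. The targets that move cross distinct pairs of adjacent positions, so $a(v)\le f(1)$. Let $\Q$ consist of the quotas with weights $a$ and thresholds $1,\dots,nf(1)+1$. Let $U$ indicate the desired event, and let $\Q(A)$ consist of two copies of the quota with threshold $a(A)+1$. By Theorem~\ref{thm:general}, it suffices to verify~\eqref{eq:cert}. The only non-trivial case is $U(A)=0$ and $U(A^*)=1$. The deficit of $A'\subseteq A$ is $a(A\setminus A')+1$, so by integrality it suffices to show
\begin{equation}\label{eq:half}
2a(A^*\setminus A')>a(A\setminus A').
\end{equation}

Let $\Delta(A)$ be the $(k-s+1)$th largest claim of the other parties minus the $s$th claim of $C_1$. Then $C_1$ has at least $s$ seats exactly when $\Delta(A)\le0$.

In the constructive case, activating further voters of total weight $y$ raises the claims of $C_1$ by $y$ and lowers each other claim by an amount in $[0,y]$. So $\Delta$ decreases by an amount in $[y,2y]$. Since $\Delta(A'\cup A^*)\le\Delta(A^*)\le0<\Delta(A)$, we get
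\[
2a(A^*\setminus A')\ge\Delta(A')\ge\Delta(A)+a(A\setminus A')>a(A\setminus A').
\]
In the destructive case, $\Delta$ increases by an amount in $[y,2y]$. Since $\Delta(A'\cup A^*)>0\ge\Delta(A)$, we get
\[
2a(A^*\setminus A')>-\Delta(A')\ge-\Delta(A)+a(A\setminus A')\ge a(A\setminus A').
\]
This proves~\eqref{eq:half} in both cases.
\end{proof}

\section{Conclusions and Future Work}\label{sec:end}
In the worst case, computational hardness protects a parliament to a degree that depends on how it is elected. Assuming $\NP\not\subseteq\BPP$, for a fixed system and a large electorate, we determined this degree up to absolute constants for every monotone district rule and for the multi-winner elections of~\cite{AD}. For instance, matching the best chance of a majority of $k$ districts within a fixed $\delta\le1/4$ requires $\Theta(k\ln n/\delta)$ times the budget. Under straight-party voting with largest remainders, $O(\ln n/\delta)$ times the budget suffices.

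Our lower bounds use directed networks, and we do not know whether they hold for undirected networks or for the linear threshold model. Our upper bounds use the fact that a message moves each score in only one direction. Campaigns with a separate message for each candidate, proposed in~\cite{AD}, lack this property, and their price remains to be determined.

\end{document}
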